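\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SNR}{\operatorname{SNR}}
\newcommand{\rob}{\mathrm{rob}}
\newcommand{\tgen}{\tau_{\mathrm{gen}}}
\newcommand{\tfit}{\tau_{\mathrm{fit}}}
\newcommand{\tX}{\widetilde X}
\newcommand{\tx}{\widetilde x}
\newcommand{\tz}{\widetilde z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}

\title{Sharp Thresholds for Benign Overfitting in\\ Adversarially Trained Vision Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
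Adversarial training is the standard defense for Vision Transformers (ViTs), but little is known about when a ViT that robustly fits its training set is also robust on new data. We study the two-layer ViT and the training algorithm of Zhang et al.\ (2026), with signal $\mu$, $M$ tokens, $N$ samples and target loss $\epsilon$. We prove robust benign overfitting up to the sharp radius $\|\mu\|/(\sqrt2M)$ when $N\cdot\SNR^2$ is polylogarithmic in $1/\epsilon$. The earlier requirement at radii of this order was $N\cdot\SNR^2=\Omega(1/\epsilon)$. For smaller initialization we treat every signal-to-noise ratio: we find the critical radii for fitting and for robust generalization, and give matching upper and lower bounds on the test error. The error exponent exceeds the earlier one by a factor of order $N\cdot\SNR^2$. Our query and key matrices are initialized at a smaller scale than in the earlier theorem. We prove that this change is necessary, because at the earlier scale the adversary takes over the attention and training fails.
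\end{abstract}

\section{Introduction}

Vision Transformers \citep{dosovitskiy} can be fooled by small perturbations of their input, and adversarial training \citep{madry} is the usual remedy. An overparameterized model trained in this way often reaches almost zero robust training loss. If it also has small clean and robust test error, the overfitting is called \emph{benign}, following \citet{bartlett}.

For softmax attention, this question was first studied by \citet{zhang}. Their main theorem, the strongest statement on the problem that we know of, concerns a two-layer ViT and data with one signal token and $M-1$ noise tokens. It asserts robust training loss at most $\epsilon$ and robust test error at most $\exp(-Cd\SNR^2(1-\tau/\|\mu\|)^2)$ in two cases. In the first, the radius $\tau$ is $O(\|\mu\|/\log d_h)$ and $N\cdot\SNR^2=\Omega(1)$. In the second, $\tau=O(\|\mu\|)$ and $N\cdot\SNR^2=\Omega(1/\epsilon)$. This leaves open the critical radius, the necessary signal strength and the true error exponent.

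The difficulty is that the worst-case attack on an attention layer solves a nonconvex problem. It changes at every step and need not lie in the span of the data. We use its first-order optimality condition, which shows that the attack cannot build up weight in any direction. Our contributions are as follows.
\begin{enumerate}
\item We prove robust benign overfitting for radii up to $\|\mu\|/(\sqrt2M)$ under $N\cdot\SNR^2\gtrsim\log^8(1/\epsilon)$, and we show that this radius is sharp. The proof does not require the attention to stay uniform or to be insensitive to the attack.
\item For smaller initialization we drop the condition on $N\cdot\SNR^2$. Two explicit radii separate three regimes: benign overfitting, robust overfitting, and failure to fit. We determine the error exponent, including its leading constant.
\item We locate the largest admissible scale of the query and key initialization, up to a factor $\log^2(1/\epsilon)$, when $\SNR$ and $\tau/\|\mu\|$ are of constant order. The scale assumed by \citet{zhang} lies above it. We give parameters that satisfy their hypotheses and violate their conclusions, so our theorem is a correction as well as a quantitative improvement.
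\end{enumerate}

\section{Related Work}

\textbf{Benign Overfitting.}
\citet{chatterji} analyzed interpolating linear classifiers by showing that the losses of all training points remain comparable, an idea that we also use. The quantity $Nd\SNR^4$ governs the clean error of linear classifiers \citep{caogu} and of ReLU convolutional networks \citep{kou}. The ViT studied here and its patch data model go back to \citet{jiang}. \citet{magen} and \citet{zhangwu} treat attention models with label noise. These papers do not consider adversarial training.

\textbf{Benign Overfitting for Adversarial Training.}
\citet{chen} and \citet{wang} prove upper bounds on the robust error of linear classifiers and two-layer networks, respectively. Both allow label noise, which the present data model does not have. \citet{javanmard} find exact asymptotics and a robust separability threshold for linear classifiers when $d$ is proportional to $N$. That robust generalization can need more data than clean generalization was shown by \citet{schmidt}, and \citet{lili} study clean generalization together with robust overfitting in neural networks. The middle regime of our theorem is an instance of this phenomenon. \citet{allenzhu} show that adversarial training removes non-robust components from the weights of ReLU networks, which is close in spirit to our Lemma~\ref{lem:attack}.

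\textbf{Adversarial Robustness in Transformers.}
The closest work is \citet{zhang}, whose model and algorithm we keep. \citet{kumano} studies adversarial training of linear transformers for in-context learning. \citet{srivastava} construct attacks that redirect attention in language models. \citet{wanglazy} show that two-layer networks which stay near their random initialization are not robust. Our negative result for large initialization has a similar cause.

\section{Problem Setup}

We use the setting of \citet{zhang} with $\ell_2$ perturbations.

\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Phi$ for the standard normal distribution function.

\begin{definition}[Data Generation Model]
Fix orthogonal vectors $\mu_+,\mu_-\in\mathbb R^d$ of common norm $\|\mu\|>0$, and let $\Pi$ be the orthogonal projection onto their orthogonal complement. A sample $(X,y)\sim D$ has a uniform label $y\in\{\pm1\}$ and tokens $X=(x_1,\dots,x_M)^\top$. Here $x_1=\mu_y$, and $x_j=\xi_j$ for $j\ge2$, where the $\xi_j$ are i.i.d.\ $\mathcal N(0,\sigma_p^2\Pi)$ and independent of $y$.
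\end{definition}

\textbf{Two-layer Transformer.}
With $\varphi$ the softmax function, the network is
\[
f(X,\theta)=\frac1M\sum_{l=1}^M\varphi(x_l^\top W_QW_K^\top X^\top)\,XW_Vw_O .
\]
The trained parameters are $\theta=(W_Q,W_K,W_V)$, where $W_Q,W_K\in\mathbb R^{d\times d_h}$ and $W_V\in\mathbb R^{d\times d_v}$. The vector $w_O$ is fixed.

\textbf{Robust Loss.}
Let $B(X,\tau)$ be the set of inputs obtained by moving each token of $X$ by at most $\tau$. The robust margin is $m(X,y)=\min_{\tX\in B(X,\tau)}yf(\tX,\theta)$. For i.i.d.\ training samples $(X_n,y_n)_{n\le N}$, put $m_n=m(X_n,y_n)$ and $\ell(z)=\log(1+e^{-z})$. The robust training loss, the clean test error and the robust test error are
\[
L_S^{\rob}(\theta)=\frac1N\sum_{n}\ell(m_n),\qquad
L_D(\theta)=\mathbb P\big(yf(X,\theta)\le0\big),\qquad
L_D^{\rob}(\theta)=\mathbb P\big(m(X,y)\le0\big).
\]

\textbf{Adversarial Training.}
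The initial entries of $W_Q,W_K$ are $\mathcal N(0,\sigma_h^2)$ and those of $W_V$ are $\mathcal N(0,\sigma_V^2)$, all independent. At step $t$ the algorithm takes any maximizer $\tX_n$ of $\ell(y_nf(\cdot,\theta_t))$ over $B(X_n,\tau)$ and sets
\[
\theta_{t+1}=\theta_t-\frac\eta N\sum_n\nabla_\theta\,\ell\big(y_nf(\tX_n,\theta_t)\big).
\]

\section{Main Results}

Let $\SNR=\|\mu\|/(\sigma_p\sqrt d)$. For a target loss $\epsilon$, put
\[
\Lambda=\log(1/\epsilon),\qquad R=\max\{\|\mu\|,\sigma_p\sqrt d\},\qquad P=\sqrt N\max\{\SNR,\SNR^{-1}\}.
\]

\begin{condition}\label{cond}
Fix $M\ge2$, $\|w_O\|>0$ and a tolerance $\kappa\in(0,1)$. Let $C_0$ be a sufficiently large constant depending only on these three numbers. Suppose that:
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item The dimensions satisfy $d\ge C_0\Lambda^6N^2\log d$ and $C_0\log d\le d_h\le d$.
\item The sample size satisfies $N\ge C_0\Lambda^6\log d$.
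\item The learning rate satisfies $0<\eta\le(C_0\Lambda^{14}P^2R^2)^{-1}$.
\item The value initialization satisfies $\sigma_V\le(C_0\Lambda^2PR\sqrt d)^{-1}$.
\item The target loss satisfies $0<\epsilon\le1/C_0$.
\end{enumerate}
\end{condition}

Up to the logarithmic factors left unspecified there, Condition~4.1 of \citet{zhang} implies each item. It requires $d_h\ge P^4\epsilon^{-2}$ and $d\ge N^2d_h\epsilon^{-2}$, and it therefore forces $\eta\le\epsilon/(PR)^2$ and $\sigma_V\le\sqrt\epsilon/(PR\sqrt d)$. These powers of $1/\epsilon$ become powers of $\Lambda$ here. The scale $\sigma_h$ is specified in the theorems.

Define
\begin{gather*}
\tau_0=\frac{\|\mu\|}{\sqrt2M},\qquad
\zeta=\frac{2(M-1)}{N\cdot\SNR^2},\qquad
\tgen=\frac{\tau_0}{\sqrt{1+\zeta}},\qquad
\tfit=\tau_0\sqrt{1+\zeta},\\
\Delta(\tau)=\frac{\sqrt{Nd}\,\SNR^2}{2(M-1)}\Big(1-\frac{\tau}{\tgen}\Big).
\end{gather*}
Below, $c,C>0$ depend only on $M$, $\|w_O\|$ and $\kappa$. They do not depend on $C_0$.

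\begin{theorem}[Benign Overfitting under Adversarial Training]\label{thm:main}
Assume Condition~\ref{cond}, and let $T$ be the first step at which $L_S^{\rob}(\theta_T)\le\epsilon$. The following holds with probability at least $1-d^{-1}$.

\smallskip\noindent\textbf{Case 1.} Suppose that
\[
\tau\le(1-\kappa)\tau_0,\qquad N\cdot\SNR^2\ge C_0\Lambda^8,\qquad
\sigma_h\sqrt d\,\big(\|\mu\|+\sigma_p\sqrt{d_h}\big)\le(C_0\Lambda^2)^{-1}.
\]
Then $T\le C/(\eta\epsilon\|\mu\|^2)$ and
\[
L_D(\theta_T)\le L_D^{\rob}(\theta_T)\le\exp\big(-c\,\Upsilon\, d\SNR^2\big),
\quad\text{where }
\Upsilon=\min\Big\{\frac{N\cdot\SNR^2}{\Lambda^8},\frac1{\Lambda^2\sigma_h^2d\|\mu\|^2}\Big\}\ge C_0 .
\]

\noindent\textbf{Case 2.} Suppose that $\tau\le(1-\kappa)\tfit$ and $\sigma_hR\sqrt d\le P^{-3}e^{-C_0\Lambda^2}$. Then $T\le C/(\eta\epsilon\tfit^2)$, and:
\begin{enumerate}[itemsep=0pt]
\item The clean test error satisfies $\Phi(-(1+\kappa)\Delta(0))\le L_D(\theta_T)\le\Phi(-(1-\kappa)\Delta(0))$.
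\item If $\tau\le(1-\kappa)\tgen$, then $\Phi(-(1+\kappa)\Delta(\tau))\le L_D^{\rob}(\theta_T)\le\Phi(-(1-\kappa)\Delta(\tau))$.
\item If $\tau\ge(1+\kappa)\tgen$, then $L_D^{\rob}(\theta_T)\ge\Phi(\kappa\Delta(0)/2)\ge1/2$.
\end{enumerate}
\end{theorem}

\textbf{The impact of the perturbation radius.}
Consider Case~2 with $Nd\SNR^4\to\infty$. Below $\tgen$, both test errors tend to $0$. Between $\tgen$ and $\tfit$, the network fits the data robustly and its clean error tends to $0$, but its robust error tends to $1$. For $\tau<\tau_0$, the condition $\tau<\tgen$ reads
\begin{equation}\label{eq:threshold}
N\cdot\SNR^2>\frac{2(M-1)\tau^2}{\tau_0^2-\tau^2}.
\end{equation}
Since $\kappa$ is arbitrary, \eqref{eq:threshold} is the exact boundary of robust benign overfitting in Case~2.

\textbf{The difference between the two cases.}
In Case~2 the initialization is so small that the attention provably stays nearly uniform until time $T$. This is what makes exact constants available. Case~1 allows a much larger initialization. Its proof lets the attention logits grow to order $\Lambda^2$ and applies to whatever attention pattern training produces.

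\textbf{Comparison with prior work.}
For radii of order $\|\mu\|$, \citet{zhang} require $N\cdot\SNR^2=\Omega(1/\epsilon)$. Case~1 lowers this to $\log^8(1/\epsilon)$, and Case~2 lowers it to the constant in \eqref{eq:threshold}. For $\tau=\|\mu\|/\log d_h$ they require $N\cdot\SNR^2=\Omega(1)$, whereas \eqref{eq:threshold} asks only for order $1/\log^2d_h$. Their error exponent is of order $d\SNR^2$. Case~1 gains the factor $\Upsilon$, and in Case~2 the true exponent is of order $Nd\SNR^4$. Our bound on $T$ is no larger than theirs. The one hypothesis that we do not inherit is the scale of $\sigma_h$, and the next theorem explains why.

\begin{theorem}[Failure of Adversarial Training]\label{thm:fail}
Assume Condition~\ref{cond} and $0<\tau\le R$. With probability at least $1-d^{-1}$, the following holds for all $t\le\tau^3/(C_0\eta^2R^7)$.
\begin{enumerate}[itemsep=0pt]
\item If $\tau\ge(1+\kappa)\tfit$ and $\sigma_h\sqrt d\,(\tau+\sigma_p\sqrt{d_h})\le1/C_0$, then $L_S^{\rob}(\theta_t)\ge\log2$.
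\item If $\sigma_h^2\tau^2d\ge C_0\log(2R/\tau)$, $N\ge C_0(R/\tau)^3$ and $d\ge C_0(R/\tau)^4d_h$, then
\[
L_S^{\rob}(\theta_t)\ge\log2\qquad\text{and}\qquad L_D^{\rob}(\theta_t)\ge1-2Me^{-d_h/2}.
\]
\end{enumerate}
Moreover, for any $\tau\ge\|\mu\|/\sqrt2$, every classifier has robust test error at least $1/2$.
\end{theorem}

The time horizon has order $\eta^{-2}$, so for small $\eta$ it exceeds the training times in Theorem~\ref{thm:main}. Under the SNR condition of Case~1, $\tfit/\tau_0=1+O(\Lambda^{-8})$. Part~1 therefore shows that the radius $\tau_0$ in Case~1 is sharp. If $\SNR$ and $\tau/\|\mu\|$ are of constant order and $N$ and $d/d_h$ are large, Case~1 allows $\sigma_h\|\mu\|\sqrt d$ of order $\Lambda^{-2}$, while part~2 gives failure once this quantity exceeds a constant. The last assertion sharpens Theorem~4.3 of \citet{zhang}, which gives error $1/4$ for $\tau\ge\|\mu\|$.

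\textbf{The initialization scale must change.}
\citet{zhang} take $\sigma_h^2$ equal to $R^{-2}d_h^{-1/2}$ up to logarithmic factors. Choose any $\sigma_h$ in their range, with failure probability $1/d$, and let $N\to\infty$ with
\[
M=2,\quad\|w_O\|=\|\mu\|=\SNR=1,\quad\epsilon=N^{-1/2},\quad d_h=N^5,\quad d=N^{10},\quad\eta=N^{-3},\quad\sigma_V=N^{-7}.
\]
Their Condition~4.1 and ours both hold. The radius $\tau=\log^{-2}d$ belongs to their first case, and $\tau=\log^{-1/2}d$ belongs to their second. For either radius, part~2 of Theorem~\ref{thm:fail} applies up to time $N^6\tau^3/C_0$, which exceeds their training time $\Theta(N^{7/2})$. At that time the robust training loss is at least $\log2$ and the robust test error tends to $1$. Hence neither case of their Theorem~4.2 holds as stated. Their softmax stability estimates (Lemmas~5.3 and~5.4 there) do not account for perturbations along the leading singular directions of $W_QW_K^\top$. These move the logits by order $\sigma_h^2\tau^2d$.

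\section{Proof Sketch}\label{sec:sketch}

This section introduces the two main tools. Complete proofs are in the appendix.

\subsection{One Matrix for Queries, Keys and Values}

Let $\omega=\|w_O\|$, and put
\[
v=W_Vw_O,\qquad Z=[Q,K]=\omega[W_Q,W_K],\qquad A=[v,Z]\in\mathbb R^{d\times(1+2d_h)}.
\]
Then $f(X,\theta)=\Psi(XA)$. Here, for a matrix $H$ with rows $(V_j,q_j,k_j)$,
\[
\Psi(H)=\sum_j\pi_jV_j,\qquad\pi_j=\frac1M\sum_l\varphi_{lj},\qquad
\varphi_{lj}=\frac{\exp(\omega^{-2}\ip{q_l}{k_j})}{\sum_i\exp(\omega^{-2}\ip{q_l}{k_i})}.
\]
By the chain rule, the algorithm is gradient descent on $A$ with step $\eta\omega^2$. Replacing $(X,\tau,A,\eta)$ by $(X/\|\mu\|,\tau/\|\mu\|,\|\mu\|A,\|\mu\|^2\eta)$ does not change the process. In all proofs we therefore assume $\|\mu\|=1$ and write $\eta$ for $\eta\omega^2$.

Let $g=-\ell'$ and $g_n=g(m_n)$, and let $c_{n,j}$ be the $j$th row of $y_n\nabla\Psi(\tX_nA)$, viewed as a column vector. We omit the time index when it is clear. The update is
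\begin{equation}\label{eq:update}
A_{t+1}=A_t+\frac\eta N\sum_{n,j}g_n\,\tx_{n,j}c_{n,j}^\top .
\end{equation}

\subsection{Effect of the Perturbations on the Weights}

The first-order term in the next bound involves only the \emph{clean} tokens.

\begin{lemma}\label{lem:attack}
For every $u\in\mathbb R^d$ and every $t$,
\[
\|A_t^\top u\|\le\|A_0^\top u\|+\frac{2\eta}N\sum_{i<t}\sum_{n,j}g_n^{(i)}\,|\ip{x_{n,j}}u|\,\|c^{(i)}_{n,j}\|
+\|u\|\Big(\sum_{i<t}\|A_{i+1}-A_i\|_F^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\delta_{n,j}=\tx_{n,j}-x_{n,j}$ at step $i$. The gradient of $y_nf$ with respect to the $j$th token is $A_ic_{n,j}$. If $\tau>0$, optimality of the attack gives $A_ic_{n,j}=-\lambda\delta_{n,j}$ for some $\lambda\ge0$. Hence
\[
\ip{\delta_{n,j}}u\,\ip{A_i^\top u}{c_{n,j}}=-\lambda\ip{\delta_{n,j}}u^2\le0 .
\]
For $\tau=0$ the left side vanishes. Put $d_i=\frac\eta N\sum_{n,j}g_n|\ip{x_{n,j}}u|\,\|c_{n,j}\|$. By \eqref{eq:update},
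\[
\|A_{i+1}^\top u\|^2\le\|A_i^\top u\|^2+2d_i\|A_i^\top u\|+\|u\|^2\|A_{i+1}-A_i\|_F^2 .
\]
Sum over $i$ and solve the resulting quadratic inequality for $\max_{i\le t}\|A_i^\top u\|$.
\end{proof}

In Case~1, this lemma shows that the queries, keys and values of all clean noise tokens stay small. Every robust training margin is then close to that of the noise-free input $(\mu_y,0,\dots,0)^\top$.

\subsection{Convergence and Generalization Guarantee}

The network is linear in $v$. So once the loss is a small constant, each step increases $\|v\|$ at a rate set by the margin. We turn this into a bound on the movement of \emph{all} parameters, adapting the normalized margin argument of \citet{lyuli}; see \citet{lyuzhu} for adversarial training of homogeneous networks. The robust loss is not smooth and need not decrease at every step. We use the following inequality in place of a descent lemma. Its setting is that of subgradient methods for weakly convex functions \citep{davis}.

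\begin{lemma}\label{lem:energy}
Let $F$ be $G$-Lipschitz on a convex subset $\cK$ of a Euclidean space. Let $A_0,\dots,A_t\in\cK$ satisfy $A_{i+1}=A_i+h_ip_i$, where $t\ge1$, $\|p_i\|\le G$ and $0<h_i\le h\le G^{-2}$. Suppose that
\[
F(A)\le F(A_i)+\ip{p_i}{A-A_i}+G^2\|A-A_i\|^2\qquad(A\in\cK,\ i<t).
\]
Then, with $s=\sum_{i<t}h_i$,
\[
F(A_t)-F(A_0)\ge\frac{\|A_t-A_0\|^2}{s}-12G\sqrt h\,(1+G^2s).
\]
\end{lemma}

In Case~1 it follows that the parameters move by $O(\Lambda)$ while the robust margins grow to $\Lambda-O(1)$. A second use of Lemma~\ref{lem:attack} bounds $\|\Pi A_T\|$, so fresh noise is unlikely to erase this margin. In Case~2 we show that $v_T$ is close to a multiple of $\sum_{n,j}y_nx_{n,j}$, and the test error reduces to a Gaussian tail.

\section{Conclusion}

For a two-layer ViT, we have found the critical radius for robust benign overfitting, reduced the required signal strength, and shown that the initialization scale has its own threshold. Several ranges remain open. We do not treat $N\cdot\SNR^2<C_0\Lambda^8$ at the larger initialization of Case~1. At the initialization of \citet{zhang}, our results neither prove nor refute benign overfitting for radii below order $RN^{-1/3}$. We also do not know whether a different training schedule can use attention to go beyond the radius $\tau_0$.

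\appendix

\section{Basic Calculation}

\subsection{Notation}

We use the normalization of Section~\ref{sec:sketch}. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $M,\omega,\kappa$. The symbol $o(1)$ denotes a quantity bounded in absolute value by a function of $(M,\omega,\kappa,C_0)$ that tends to $0$ as $C_0\to\infty$, and $o(x)$ means $x\cdot o(1)$. In particular, $1/\Lambda$ and $1/P$ are $o(1)$.

Write $L_t=L_S^{\rob}(\theta_t)$, $\bar g=\frac1N\sum_ng_n$ and $S_y=\{n:y_n=y\}$. Put
\[
a=\tau_0,\qquad\bar\sigma=\frac{\sigma_p\sqrt{M-1}}M,\qquad b=\bar\sigma\sqrt{d/N}=a\sqrt\zeta,\qquad\Gamma=\sqrt{a^2+b^2}.
\]
Then $\tfit=\Gamma$, $\tgen=a^2/\Gamma$ and $\Delta(0)=a^2/(\bar\sigma b)$. The definitions give
\begin{equation}\label{eq:scales}
1\lesssim\Gamma\lesssim R\le P,\qquad\Gamma\lesssim P\min\{a,b\}.
\end{equation}

\subsection{The loss}

We have $0<g\le\min\{1,\ell\}$, $-\frac14\le g'\le0$ and $g(m)m\le m/2$. Both $\log g$ and $\log\ell$ are $1$-Lipschitz. Writing $\ell=\ell(m)$, we also have $g(m)=1-e^{-\ell}\ge\ell(1-\ell/2)$ and $m=-\log(e^\ell-1)\ge\log(1/\ell)-\ell$. Therefore
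\begin{equation}\label{eq:loss}
m\ge\frac{g(m)m}{\ell(m)}\ge\log\frac1{\ell(m)}-1\qquad\text{if }\ell(m)\le1/e .
\end{equation}

\subsection{Update rules}

Let $J_{lj}=\frac1{M\omega^2}\varphi_{lj}(V_j-\sum_i\varphi_{li}V_i)$. Then
\begin{equation}\label{eq:grad}
\partial_{V_j}\Psi=\pi_j,\qquad\partial_{q_l}\Psi=\sum_jJ_{lj}k_j,\qquad\partial_{k_j}\Psi=\sum_lJ_{lj}q_l,\qquad\|J\|\lesssim\max_j|V_j| .
\end{equation}
The softmax has bounded first and second derivatives, so
\begin{equation}\label{eq:unif}
|\pi_j-1/M|\lesssim\max_{l,i}\|q_l\|\,\|k_i\| .
\end{equation}
Suppose that all rows of $H$ have norm $O(\Lambda)$. Along any unit direction, the logits then have first derivative $O(\Lambda)$ and second derivative $O(1)$. Hence
\begin{equation}\label{eq:smooth}
\|\nabla\Psi(H)\|_F\lesssim\Lambda^2,\qquad\|\nabla^2\Psi(H)\|\lesssim\Lambda^3 .
\end{equation}
Let $\pi_{n,j}$ and $J_n$ be the above quantities at $H=\tX_nA_t$. Define
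\[
z_n=\frac{y_n}M\sum_jx_{n,j},\qquad\bar z=\frac1N\sum_nz_n,\qquad\tz_n=y_n\sum_j\pi_{n,j}\tx_{n,j},\qquad U_t=\frac1N\sum_ng_ny_n\tX_n^\top J_n\tX_n .
\]
Then $m_n=\ip{v_t}{\tz_n}$, and \eqref{eq:update} splits as
\begin{equation}\label{eq:split}
v_{t+1}=v_t+\frac\eta N\sum_ng_n\tz_n,\qquad Z_{t+1}=Z_t+\eta\,[U_tK_t,\ U_t^\top Q_t].
\end{equation}
In particular, $\|Z_{t+1}-Z_t\|\le2\eta\|U_t\|\,\|Z_t\|$.

\subsection{Proof of Lemma~\ref{lem:energy}}

Let $A(x)$, $0\le x\le s$, be the piecewise linear path that moves with velocity $p_i$ for time $h_i$. The function $\phi(x)=F(A(x))$ is $G^2$-Lipschitz. Put $H=\sqrt h/G\ge h$ and $D=\|A_t-A_0\|\le Gs$. If $s\le H$, then $D^2/s$ and $|\phi(s)-\phi(0)|$ are both at most $G\sqrt h$, and the claim follows.

Assume $s>H$. Take $r\le x\le r+H$ with $x$ in the $i$th piece. Apply the hypothesis at the point $A(r)$, using $\|A(x)-A_i\|\le Gh$ and $\|A(r)-A_i\|\le2GH$. This gives
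\[
\frac{d}{dx}\,\frac12\|A(x)-A(r)\|^2=\ip{p_i}{A(x)-A(r)}\le\phi(x)-\phi(r)+6G^2h .
\]
For $0\le u\le H$ we have
\[
\int_0^{s-H}\big(\phi(r+u)-\phi(r)\big)\,dr=\int_{s-H}^{s-H+u}\phi-\int_0^u\phi\le u\big(\phi(s)-\phi(0)+2G^2H\big).
\]
Integrating the differential inequality over $x\in[r,r+H]$ and then over $r\in[0,s-H]$ yields
\[
\int_0^{s-H}\|A(r+H)-A(r)\|^2\,dr\le H^2\big(\phi(s)-\phi(0)+2G^2H\big)+12G^2hHs .
\]
On the other hand, $\int_0^{s-H}(A(r+H)-A(r))\,dr=\int_{s-H}^sA-\int_0^HA$ has norm at least $H(D-GH)$. By Cauchy--Schwarz, the left side of the last display is at least $H^2(D-GH)_+^2/s\ge H^2(D^2/s-2G^2H)$. Dividing by $H^2$ gives
\[
D^2/s\le\phi(s)-\phi(0)+4G\sqrt h+12G^3\sqrt h\,s ,
\]
which proves the lemma. \qed

\section{Concentration Inequalities}

We use the Hoeffding and Bernstein inequalities and two standard Gaussian bounds \citep{vershynin}. First, for a standard Gaussian vector $\xi$, a fixed matrix $E$ and $x\ge0$,
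\begin{equation}\label{eq:gauss}
\mathbb P\big(\|E\xi\|>\|E\|_F+x\|E\|\big)\le e^{-x^2/2}.
\end{equation}
Second, a $d\times k$ standard Gaussian matrix $Y$ with $k\le2d$ satisfies $\|Y^\top Y-dI\|\lesssim\sqrt{dk}$ with probability at least $1-2e^{-k}$. A union bound gives the following.

\begin{lemma}\label{lem:conc}
Under Condition~\ref{cond}, with probability at least $1-d^{-1}$, for all $n,k\le N$ and $2\le i,j\le M$,
\begin{gather*}
\big||S_\pm|/N-\tfrac12\big|\lesssim\sqrt{\log d/N},\qquad
\big|\ip{\xi_{n,i}}{\xi_{k,j}}-\sigma_p^2d\,\one_{(n,i)=(k,j)}\big|\lesssim\sigma_p^2\sqrt{d\log d},\\
\|v_0\|\lesssim\sigma_V\sqrt d,\qquad\|Z_0^\top Z_0-\omega^2\sigma_h^2dI\|\lesssim\sigma_h^2\sqrt{dd_h},
\end{gather*}
and $\|Z_0^\top x\|\lesssim\sigma_h\sqrt{d_h}\,\|x\|$ for every training token $x$.
\end{lemma}

All later arguments take place on this event. On it,
\begin{equation}\label{eq:init}
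\|v_0\|=o\big(1/(\Lambda^2PR)\big),\qquad\|Z_0\|\lesssim\sigma_h\sqrt d,\qquad\|Z_0\|_F\lesssim\sigma_h\sqrt{dd_h}.
\end{equation}
Put $\chi=\sqrt{\log d/N}+N\sqrt{\log d/d}$, so that $\chi=o(\Lambda^{-3})$. Then
\begin{equation}\label{eq:gram}
\ip{\Pi z_n}{\Pi z_k}=Nb^2\one_{n=k}+O(\chi b^2),\qquad
\ip{z_n}{z_k}=2a^2\one_{y_n=y_k}+\ip{\Pi z_n}{\Pi z_k}.
\end{equation}
Consequently $\ip{z_n}{\bar z}=\Gamma^2(1+O(\chi))$ and $\|\bar z\|=\Gamma(1+O(\chi))$.

The Gram matrix of the training noise tokens has absolute row sums at most $2\sigma_p^2d$, and so its operator norm obeys the same bound. Therefore
\begin{equation}\label{eq:noise}
\frac1N\sum_{n,j}|\ip{\xi_{n,j}}{\xi_{k,i}}|\lesssim\zeta,\qquad\frac1N\sum_{n,j}\ip{\xi_{n,j}}u^2\lesssim\zeta\|u\|^2\quad(u\in\mathbb R^d).
\end{equation}
It follows that for every matrix $E$ with $d$ rows,
\begin{equation}\label{eq:frame}
\frac1N\sum_n\ \sup_{\tX\in B(X_n,\tau)}\|\tX E\|_F^2\lesssim(\Gamma+\tau)^2\|E\|_F^2 .
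\end{equation}

\section{Benign Overfitting in Case 1}

Here $\zeta=o(\Lambda^{-8})$ and $\Gamma+\tau\lesssim1$. By Lemma~\ref{lem:conc}, \eqref{eq:init} and the assumption on $\sigma_h$,
\begin{equation}\label{eq:init1}
\|A_0\|+\max_{n,j}\|A_0^\top\xi_{n,j}\|+\sigma_p\|A_0\|_F=o(\Lambda^{-2}).
\end{equation}
Define the constant $r>0$ by $\ell(r\kappa a/2)=e^{-8}/4$, and put $\gamma=1/(2r+1)$ and $B_1=4/\gamma^2$.

\subsection{A region in which the losses are balanced}

Let $m_y^\circ$ be the robust margin of the noise-free input $(\mu_y,0,\dots,0)^\top$ with label $y$. Suppose that $\|A-A_0\|_F\le B_1\Lambda$, and that the noise tokens of a sample $(X,y)$ satisfy $\|A^\top\xi_j\|\le1$. Apply the same perturbation to $X$ and to the noise-free input. In both cases the rows passed to $\Psi$ have norm $O(\Lambda)$. By \eqref{eq:smooth}, there is a constant $\nu\in(0,1]$ such that
\begin{equation}\label{eq:proto}
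|m(X,y)-m_y^\circ|\le\frac{\Lambda^2}{2\nu}\max_j\|A^\top\xi_j\| .
\end{equation}
Define the convex set
\[
\cK=\big\{A:\ \|A-A_0\|_F\le B_1\Lambda,\ \ \max_{n,j}\|A^\top\xi_{n,j}\|\le\nu\Lambda^{-2}\big\}.
\]
It contains $A_0$. Write $L(A)$ for the robust training loss. On $\cK$, two training margins from the same class differ by at most $1$. Since $|S_\pm|\ge N/4$,
\begin{equation}\label{eq:balance}
g_n\le\ell(m_n)\le4e\,L(A)\le11L(A)\qquad(A\in\cK).
\end{equation}
Put $F(A)=\log(1/L(A))-4$, $F_t=F(A_t)$, $h_t=\eta L_t$ and $s_t=\sum_{i<t}h_i$. Write \eqref{eq:update} as $A_{t+1}=A_t+h_tp_t$.

\begin{lemma}\label{lem:reg}
There is $G\asymp\Lambda^2$ such that $F$ is $G$-Lipschitz on $\cK$ in the Frobenius norm and, whenever $A_t$ and $A_t+E$ lie in $\cK$,
\[
\|p_t\|_F\le G,\qquad F(A_t+E)\le F_t+\ip{p_t}E+G^2\|E\|_F^2 .
\]
\end{lemma}

\begin{proof}
We have $\ip{p_t}E=(NL_t)^{-1}\sum_ng_ny_n\ip{\nabla\Psi(\tX_nA_t)}{\tX_nE}$. By \eqref{eq:smooth}, \eqref{eq:frame} and \eqref{eq:balance}, this is $O(\Lambda^2\|E\|_F)$ for every $E$. So $\|p_t\|_F\lesssim\Lambda^2$.

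For $A,A+E\in\cK$, convexity of $\ell$ gives
\begin{equation}\label{eq:convex}
L(A+E)\ge L(A)-\frac1N\sum_ng_n(A)\big(m_n(A+E)-m_n(A)\big).
\end{equation}
Each margin changes by $O(\Lambda^2\sup_{\tX\in B(X_n,\tau)}\|\tX E\|_F)$. The same three bounds then give $L(A+E)\ge L(A)(1-C\Lambda^2\|E\|_F)$. Subdividing segments in $\cK$ shows that $F$ is $O(\Lambda^2)$-Lipschitz.

Finally, $m_n(A_t+E)\le y_n\Psi(\tX_n(A_t+E))$, where $\tX_n$ is the attack used at step $t$. Expand the right side to second order and insert it in \eqref{eq:convex}. We get $L(A_t+E)\ge L_t(1-x)$ with $x=\ip{p_t}E+C\Lambda^3\|E\|_F^2$. If $\|E\|_F\le c\Lambda^{-2}$ for a small constant $c$, then $|x|\le C\Lambda^2\|E\|_F\le1/2$, and
\[
F(A_t+E)-F_t\le x+x^2\le\ip{p_t}E+C\Lambda^4\|E\|_F^2 .
\]
For larger $E$, the final bound follows from the Lipschitz property and the bound on $p_t$.
\end{proof}

Let $t_*$ be the largest $t\le T$ such that $A_0,\dots,A_t\in\cK$ and $s_t\le B_1\Lambda$. It is finite, because $s_t\ge\eta\epsilon t$ for $t\le T$. We will show that $t_*=T$. Let $t_1\le T$ be the first step with $L_t\le e^{-8}$.

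\subsection{Stage I}

This stage is the usual comparison argument for the logistic loss, as in \citet{ji}. Let $v_*=r(\mu_+-\mu_-)/\sqrt2$ and $u_t=\|Z_t-Z_0\|_F+\|Z_0\|+\Lambda^{-2}$. We claim that for $t\le\min\{t_1,t_*\}$,
\begin{equation}\label{eq:stage1}
\|v_t-v_*\|^2+s_t\le(r+1)^2,\qquad u_t\le e^{Cs_t}u_0 .
\end{equation}
This holds at $t=0$. Suppose that it holds at some $t<\min\{t_1,t_*\}$. Then $u_t=o(1)$. Since $A_t\in\cK$, every perturbed training token has value $O(1)$, and its query and key have norm $O(u_t)$. By \eqref{eq:unif},
\[
\ip{\tz_n}{v_*}\ge r\big(\pi_{n,1}/\sqrt2-\tau\big)\ge r\kappa a/2 .
\]
Convexity of $\ell$ gives $g_n\ip{\tz_n}{v_*-v_t}\ge\ell(m_n)-e^{-8}/4$. Also $\|v_{t+1}-v_t\|^2\lesssim\eta^2R^2\bar g^2=o(h_t)$. As $L_t>e^{-8}$, we obtain
\[
\|v_{t+1}-v_*\|^2\le\|v_t-v_*\|^2-\tfrac32h_t+o(h_t)\le\|v_t-v_*\|^2-h_t .
\]
By \eqref{eq:grad}, the query and key parts of each $c_{n,j}$ have norm $O(u_t)$. Then \eqref{eq:frame} and \eqref{eq:balance} give $\|Z_{t+1}-Z_t\|_F\le Ch_tu_t$. This proves \eqref{eq:stage1}.

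Throughout Stage I we therefore have $\gamma\|v_t\|\le1$, and $L_t$, $s_t$ and $\|A_t-A_0\|_F$ are all $O(1)$. The stage lasts $O(1/\eta)$ steps, since $s_t\ge\eta e^{-8}t$.

\subsection{Stage II}

Suppose that $t_1<t_*$. We show by induction that $F_t\ge\gamma\|v_t\|$ for $t_1\le t\le t_*$. This holds at $t_1$, where $F_{t_1}\ge4$ and $\gamma\|v_{t_1}\|\le1$.

Assume it for $t_1\le i<t$. For these $i$ we have $L_i\le e^{-4}$. Hence $v_i\ne0$, $h_i\le\eta$, and $\ell(m_n)\le11L_i\le1/e$. Let $p_i^v$ be the first column of $p_i$. By \eqref{eq:loss} and \eqref{eq:balance},
\[
\ip{p_i^v}{v_i}=\frac{\sum_ng_nm_n}{\sum_n\ell(m_n)}\ge\log\frac1{11L_i}-1\ge F_i\ge\gamma\|v_i\| .
\]
Thus $\|v_{i+1}\|\ge\|v_i\|+\gamma h_i$, and so $\|A_t-A_i\|_F\ge\gamma(s_t-s_i)$ for $t_1\le i<t$. Apply Lemma~\ref{lem:energy} between steps $i$ and $t$, as Lemma~\ref{lem:reg} permits. The error term is $O(\Lambda^7\sqrt\eta)=o(1)$. Hence
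\begin{equation}\label{eq:stage2}
F_t-F_i+1\ge\frac{\|A_t-A_i\|_F^2}{s_t-s_i}\ge\gamma\|A_t-A_i\|_F\ge\gamma^2(s_t-s_i).
\end{equation}
Taking $i=t_1$ gives $F_t\ge3+\gamma(\|v_t\|-\|v_{t_1}\|)\ge\gamma\|v_t\|$. This completes the induction.

For $t_1<t\le t_*$ we have $L_{t-1}>\epsilon$, and so $F_t\le F_{t-1}+G^2\eta\le\Lambda$. By \eqref{eq:stage2}, $\|A_t-A_{t_1}\|_F\le\Lambda/\gamma$ and $s_t-s_{t_1}\le\Lambda/\gamma^2$.

\subsection{Convergence of the training loss}

The two stages show that for all $t\le t_*$,
\begin{equation}\label{eq:slack}
\|A_t-A_0\|_F\le B_1\Lambda/2,\qquad s_t\le B_1\Lambda/2,\qquad L_t\lesssim1 .
\end{equation}
Hence $\sum_{i<t}\|A_{i+1}-A_i\|_F^2\le G^2\sum_{i<t}h_i^2\lesssim\eta\Lambda^5$. Now let $u=\Pi u$. Lemma~\ref{lem:attack}, \eqref{eq:smooth} and \eqref{eq:balance} give
\begin{equation}\label{eq:vis}
\|A_t^\top u\|\le\|A_0^\top u\|+\frac{C\Lambda^3}N\sum_{n,j}|\ip{\xi_{n,j}}u|+C\sqrt{\eta\Lambda^5}\,\|u\|\qquad(t\le t_*).
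\end{equation}
For $u=\xi_{k,i}$, by \eqref{eq:noise} and \eqref{eq:init1}, the right side is
\[
o(\Lambda^{-2})+O(\Lambda^3\zeta)+O\big(R\sqrt{\eta\Lambda^5}\big)=o(\Lambda^{-2}).
\]
If $t_*<T$, one more step changes $A$ by $O(\eta\Lambda^2)=o(\Lambda^{-2}/R)$ in Frobenius norm, and changes $s_t$ by $o(1)$. Together with \eqref{eq:slack}, this gives $A_{t_*+1}\in\cK$ and $s_{t_*+1}\le B_1\Lambda$, a contradiction. Hence $t_*=T<\infty$.

For $t_1\le i<T-1$, \eqref{eq:stage2} and $L_{T-1}>\epsilon$ give $L_i\ge\epsilon\exp(\gamma^2(s_{T-1}-s_i)-1)$. Comparing a Riemann sum with its integral,
\[
\eta(T-1-t_1)\le\sum_{t_1\le i<T-1}\frac{h_i}{L_i}\le\frac e\epsilon\sum_{t_1\le i<T-1}h_ie^{-\gamma^2(s_{T-1}-s_i)}\le\frac e{\epsilon\gamma^2}.
\]
Since $t_1\lesssim1/\eta$, we conclude that $T\lesssim1/(\eta\epsilon)$.

\subsection{Test error}

At time $T$, \eqref{eq:loss} and \eqref{eq:balance} give $m_n\ge\Lambda-4$ for all $n$. By \eqref{eq:proto}, $m_\pm^\circ\ge\Lambda-5$. By \eqref{eq:proto} again, a test sample with $\max_j\|A_T^\top\xi_j\|\le\nu/\Lambda$ has robust margin at least $\Lambda/2-5>0$.

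We have $\sigma_p^2\lesssim\zeta$, so \eqref{eq:init1} and \eqref{eq:slack} give $\sigma_p\|A_T\|_F=o(1/\Lambda)$. Next apply \eqref{eq:vis} to unit vectors. Using \eqref{eq:noise} and $\|v_0\|+\sqrt\eta\lesssim1/P\lesssim\sqrt\zeta$, we find
\[
\|\Pi A_T\|\lesssim\sigma_h\sqrt d+\Lambda^3\sqrt\zeta .
\]
By \eqref{eq:gauss} and $\sigma_p^{-2}=d\SNR^2$,
\[
L_D^{\rob}(\theta_T)\le M\exp\Big(-\frac{\nu^2}{8\Lambda^2\sigma_p^2\|\Pi A_T\|^2}\Big)\le M\exp\big(-c\,\Upsilon\, d\SNR^2\big).
\]
Since $\Upsilon d\SNR^2\ge C_0$, halving $c$ absorbs the factor $M$. This proves Case~1. \qed

\section{Benign Overfitting in Case 2}

Put $\rho=\Lambda^{-2}P^{-3}$. We prove by induction that for all $t\le T$,
\begin{equation}\label{eq:ind}
R\max_{i\le t}\|Z_i\|\le\rho,\qquad\Gamma^2\sum_{i<t}\eta\bar g^{(i)}\le3\Lambda/\kappa^2 .
\end{equation}
This holds at $t=0$ by \eqref{eq:init}. Assume that it holds at $t$.

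\subsection{The attack and the value vector}

All perturbed training tokens have norm $O(R)$. At a step $i\le t$, \eqref{eq:unif} gives $\pi_{n,j}=1/M+O(\rho^2)$. Hence $\|\tz_n-z_n\|\le\tau+O(R\rho^2)$. By \eqref{eq:scales} and \eqref{eq:gram},
\begin{equation}\label{eq:progress}
\ip{\tz_n}{\bar z}/\Gamma\ge\Gamma-\tau-o(\Gamma)\ge\kappa\Gamma/2 .
\end{equation}
By \eqref{eq:grad}, the gradient of $y_nf$ in each token is $y_nv_i/M+O(\rho^2\|v_i\|)$. If $v_i\ne0$, this gradient is nonzero. Each optimal perturbation then has length $\tau$ and points opposite to it. Thus
\begin{equation}\label{eq:ztilde}
\tz_n=z_n-\tau v_i/\|v_i\|+O(R\rho^2).
\end{equation}

Let $t_0$ be the largest $i\in[1,t]$ with $\|v_{i-1}\|<2\eta\Gamma$, or $t_0=0$ if there is none. Then $\|v_{t_0}\|\lesssim\|v_0\|+\eta R$. For $t_0\le i<t$, the number $\lambda_i=\eta\tau\bar g^{(i)}/\|v_i\|$ lies in $[0,1/2]$. Define
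\[
\alpha_n^{(t_0)}=0,\qquad\alpha_n^{(i+1)}=(1-\lambda_i)\alpha_n^{(i)}+\eta g_n^{(i)}/N,\qquad\alpha=\sum_n\alpha_n .
\]
By \eqref{eq:ind}, $\alpha\lesssim\Lambda/\Gamma^2$. By \eqref{eq:split} and \eqref{eq:ztilde}, for $t_0\le i\le t$,
\begin{equation}\label{eq:rep}
v_i=\sum_n\alpha_n^{(i)}z_n+w_i,\qquad\|w_i\|\lesssim\|v_0\|+\eta R+R\rho^2\Lambda/\Gamma^2=o\big(1/(\Lambda^2PR)\big).
\end{equation}

\subsection{The margins are nearly equal}

Put $u_n=2a^2\sum_{k\in S_{y_n}}\alpha_k+Nb^2\alpha_n$. Combine \eqref{eq:gram}, \eqref{eq:ztilde}, \eqref{eq:rep} and the crude bound $\|v_i\|\lesssim R\Lambda$. There is $\iota=o(\Lambda^{-2})$, with $\iota\ge\chi$, such that
\[
m_n=u_n-\tau\|v_i\|+O(\iota)\qquad(t_0\le i\le t).
\]
Fix $n,k$ and let $D_i=u_n^{(i)}-u_k^{(i)}$, so that $D_{t_0}=0$. By the mean value theorem, $g_n-g_k=-\beta_i(D_i+O(\iota))$ for some $\beta_i\in[0,1/4]$.

If $y_n=y_k$, then
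\[
D_{i+1}=(1-\lambda_i)D_i+\eta b^2(g_n-g_k)=(1-\lambda_i-\eta b^2\beta_i)D_i+\eta b^2\beta_i\,O(\iota).
\]
The coefficient of $D_i$ is nonnegative, so $|D_i|\lesssim\iota$ by induction. Within each class, the $g_n$ therefore agree up to a factor $1+O(\iota)$. It follows that for every $n$,
\[
u_n^{(i+1)}=(1-\lambda_i)u_n^{(i)}+\eta\Gamma^2g_n+O(\iota\eta\Gamma^2\bar g).
\]
For arbitrary $n,k$ we now get
\[
D_{i+1}=(1-\lambda_i-\eta\Gamma^2\beta_i)D_i+\eta\Gamma^2\beta_i\,O(\iota)+O(\iota\eta\Gamma^2\bar g).
\]
Hence $|D_{i+1}|\le\max\{|D_i|,C\iota\}+C\iota\eta\Gamma^2\bar g$. By \eqref{eq:ind}, $|D_i|\lesssim\iota\Lambda=o(1/\Lambda)$. Consequently, for $t_0\le i\le t$,
\begin{equation}\label{eq:equal}
g_n=\bar g\,\big(1+o(1/\Lambda)\big),\qquad\alpha_n=\frac\alpha N\big(1+o(1/\Lambda)\big).
\end{equation}
With \eqref{eq:gram} and \eqref{eq:rep}, this gives $\ip{v_t}{z_n}=\alpha\Gamma^2+o(1)$ and $\Gamma\|v_t\|=\alpha\Gamma^2+o(1)$. Define $\bar m_t=(\Gamma-\tau)\ip{v_t}{\bar z}/\Gamma$. Then at time $t$,
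\begin{equation}\label{eq:margin}
m_n=\alpha\Gamma(\Gamma-\tau)+o(1)=\bar m_t+o(1)\qquad\text{for all }n .
\end{equation}

We also have $\|v_t\|\lesssim\Lambda/\Gamma$ and $|\ip{z_k}{\xi_{n,j}}|\lesssim Nb^2\one_{k=n}+\chi b^2$. By \eqref{eq:rep} and \eqref{eq:equal}, every perturbed training token has value $O(\Lambda)$. Then \eqref{eq:grad}, \eqref{eq:frame} and \eqref{eq:equal} give
\begin{equation}\label{eq:U}
\|U_t\|\lesssim\bar g^{(t)}\Lambda\Gamma^2 .
\end{equation}
Since \eqref{eq:ind} also holds at every earlier time, so do \eqref{eq:margin} and \eqref{eq:U}.

\subsection{Convergence of the training loss}

We have $\bar m_0=o(1)$, and \eqref{eq:progress} gives
\begin{equation}\label{eq:mbar}
\bar m_{i+1}-\bar m_i\ge\tfrac12\kappa^2\Gamma^2\eta\bar g^{(i)} .
\end{equation}
Suppose that $t<T$. Then some $m_n\le\Lambda$, so $\bar m_t\le\Lambda+1$. Summing \eqref{eq:mbar},
\[
\Gamma^2\sum_{i\le t}\eta\bar g^{(i)}\le2(\Lambda+2)/\kappa^2+\eta\Gamma^2\le3\Lambda/\kappa^2 .
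\]
By \eqref{eq:split} and \eqref{eq:U}, $R\|Z_{t+1}\|\le e^{C\Lambda^2}R\|Z_0\|$. This is at most $\rho$ by the assumption on $\sigma_h$. So \eqref{eq:ind} holds at $t+1$.

Since $\bar m_i\ge-1$, \eqref{eq:margin} gives $\bar g^{(i)}\gtrsim e^{-\bar m_i}$. By \eqref{eq:mbar}, $e^{\bar m_{i+1}}-e^{\bar m_i}\gtrsim\eta\Gamma^2$. For $t<T$ this gives $\eta\Gamma^2t\lesssim e^{\Lambda+1}$, and so $T\lesssim1/(\eta\epsilon\Gamma^2)$.

\subsection{Test error}

At time $T$, some $m_n\ge\Lambda-1$ by \eqref{eq:loss}. Hence $\alpha\Gamma^2\ge1$ by \eqref{eq:margin}. By \eqref{eq:scales} and \eqref{eq:rep}, $\|w_T\|=o(\alpha\min\{a,b\})$. Now \eqref{eq:gram} and \eqref{eq:equal} give
\[
\frac{y\ip{v_T}{\mu_y}}M=\alpha a^2(1+o(1)),\qquad\|\Pi v_T\|=\alpha b(1+o(1)),\qquad\|v_T\|=\alpha\Gamma(1+o(1)).
\]
Take a test sample and a test radius $\tau'\in\{0,\tau\}$. With exactly uniform attention, the robust margin at radius $\tau'$ would be
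\[
Y=\frac yM\sum_j\ip{v_T}{x_j}-\tau'\|v_T\| .
\]
Given $y$, this is Gaussian. Its mean is $\alpha a^2\big(1-\tau'/\tgen+o(1+\tau'/\tgen)\big)$ and its standard deviation is $\alpha\bar\sigma b(1+o(1))$.

Let $C_1$ be a large constant, and suppose that all test noise tokens have norm at most $C_1PR$. By \eqref{eq:unif} and \eqref{eq:ind}, the true robust margin at radius $\tau'$ then differs from $Y$ by
\[
O\big(\|Z_T\|^2(PR)^3\|v_T\|\big)=O(\rho^2P^5\alpha)=o(\alpha a^2).
\]
By \eqref{eq:gauss}, the norm bound fails with probability $p\le M\exp(-C_1^2P^2R^2/(8\sigma_p^2))$. So if $|1-\tau'/\tgen|\ge\kappa$, the test error at radius $\tau'$ lies between
\[
\Phi\big(-(1+o(1))\Delta(\tau')\big)-p\qquad\text{and}\qquad\Phi\big(-(1+o(1))\Delta(\tau')\big)+p .
\]

It remains to absorb $p$. We have $P^2R^2/\sigma_p^2\ge\max\{P^2,\Delta(0)^2\}$ and $\Delta(0)\gtrsim P^{-2}$. Every subinterval of $[-2\Delta(0),2\Delta(0)]$ of length at least $\kappa^2\Delta(0)/4$ has Gaussian measure at least $cP^{-2}e^{-2\Delta(0)^2}$. This exceeds $p$ when $C_1$ is large in terms of $M$ and $\kappa$.

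If $\tau'\le(1-\kappa)\tgen$, then $\kappa\Delta(0)\le\Delta(\tau')\le\Delta(0)$. Bound the $o(1)$ terms by $\kappa/2$ and use the remaining $\kappa/2$ to absorb $p$. This proves items~1 and~2. If $\tau\ge(1+\kappa)\tgen$, then $\Delta(\tau)\le-\kappa\Delta(0)$. The robust error is then at least $\Phi(3\kappa\Delta(0)/4)-p\ge\Phi(\kappa\Delta(0)/2)$, which proves item~3. \qed

\section{Proof of Theorem~\ref{thm:fail}}

Both parts follow from one observation. If the adversary makes the average margin negative, then $v$ stays small, and $Z$ receives almost no gradient.

\begin{lemma}\label{lem:stuck}
Let $0<\tau\le R$ and $\vartheta\in(0,1]$. Suppose that
\begin{equation}\label{eq:neg}
\frac1N\sum_nm_n\le-\frac{\kappa\tau}4\|v\|\qquad\text{for all }[v,Z]\text{ with }\|Z-Z_0\|\le\vartheta\|Z_0\| .
\end{equation}
If $\|v_0\|^2+t\eta^2R^2=o(\vartheta\tau/R^3)$, then $\|Z_t-Z_0\|\le\vartheta\|Z_0\|$ and $L_t\ge\log2$.
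\end{lemma}

\begin{proof}
Assume inductively that the bound on $Z_i$ holds for all $i<t$. Since $g(m)m\le m/2$, \eqref{eq:split} and \eqref{eq:neg} give
\[
\|v_{i+1}\|^2\le\|v_i\|^2-\frac{\kappa\tau}4\eta\|v_i\|+C\eta^2R^2 .
\]
Summing gives $\sum_{i<t}\eta\|v_i\|=o(\vartheta/R^3)$. By \eqref{eq:grad}, $\|U_i\|\lesssim R^3\|v_i\|$. Since $\|Z_i\|\le2\|Z_0\|$, \eqref{eq:split} yields $\|Z_t-Z_0\|=o(\vartheta\|Z_0\|)$. Finally, Jensen's inequality and \eqref{eq:neg} give $L_t\ge\ell(0)=\log2$.
\end{proof}

For $v=0$ all margins vanish, so \eqref{eq:neg} holds and the robust test error is $1$. Below we assume $v\ne0$ and put $\hat v=v/\|v\|$. The bound on $t$ in the theorem gives $t\eta^2R^2=o(\tau^3/R^5)$.

\subsection{Large perturbations}

Take $\vartheta=\tau/R$, and note that $\tau\ge\Gamma\gtrsim1$. Suppose that $\|Z-Z_0\|\le\vartheta\|Z_0\|$. By Lemma~\ref{lem:conc}, every perturbed training token satisfies
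\[
\|Z^\top\tx\|\lesssim\sigma_h\sqrt d\,\big(\tau+\sigma_p\sqrt{d_h}\big)=o(1).
\]
Perturb every token of $X_n$ by $-\tau y_n\hat v$, and call the result $\tX_n$. By \eqref{eq:unif},
\[
m_n\le\ip{z_n}v-\tau\|v\|+o\big(\|\tX_nv\|\big).
\]
Average over $n$ and use \eqref{eq:frame}. Since $\tau-\Gamma\ge\kappa\tau/2$,
\[
\frac1N\sum_nm_n\le\big(\Gamma-\tau+o(\tau)\big)\|v\|\le-\frac{\kappa\tau}4\|v\| .
\]
By \eqref{eq:scales} and \eqref{eq:init}, $\|v_0\|^2=o(R^{-4})=o(\tau^2/R^4)$. Also $t\eta^2R^2=o(\tau^2/R^4)$. Lemma~\ref{lem:stuck} now proves part~1.

\subsection{Large initialization}

Let $\lambda=\sigma_h^2d$ and $W=W_QW_K^\top$, with initial value $W_0$. Take $\vartheta=c_1\tau^2/R^2$ for a small constant $c_1$. Suppose that $\|Z-Z_0\|\le\vartheta\|Z_0\|$, so that $\|W-W_0\|\lesssim\vartheta\lambda$.

Since $d\ge C_0d_h$, Lemma~\ref{lem:conc} shows that the Gram matrix of $[W_Q^{(0)},W_K^{(0)}]$ is $\lambda(I+o(1))$ in operator norm. For a unit vector $u$, put $w=(W_Q^{(0)}+W_K^{(0)})u$. Then $\|w\|^2=2\lambda(1+o(1))$ and $w^\top W_0w=\lambda^2(1+o(1))$. For small $c_1$, there is thus a subspace $\mathcal E$ of dimension $d_h$ with
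\[
w^\top Ww\ge\lambda\|w\|^2/4\qquad(w\in\mathcal E).
\]

Call a sample \emph{typical} if all its tokens satisfy $\|x_j\|\le CR$ and $\|Z_0^\top x_j\|\le C\sigma_h\sqrt{d_h}R$. For a suitable $C$, all training samples are typical by Lemma~\ref{lem:conc}. By \eqref{eq:gauss} and \eqref{eq:init}, a test sample is typical with probability at least $1-2(M-1)e^{-d_h/2}$. For a typical sample,
\begin{equation}\label{eq:Wx}
\|Wx_j\|\lesssim\lambda R\big(\sqrt{d_h/d}+\vartheta\big)=(c_1+o(1))\,\lambda\tau^2/R .
\end{equation}

We attack a typical sample as follows. Put $x_j'=x_j-\frac\tau2y\hat v$. Since $d_h>2M+1$, there is a unit vector $w\in\mathcal E$ orthogonal to $v$ and to all $Wx_j'$ and $W^\top x_j'$. Set
\[
\tx_2=x_2'+\tfrac\tau2w,\qquad\tx_j=x_j'+\tfrac\tau4w\quad(j\ne2).
\]
This input lies in $B(X,\tau)$. For every query $l$ and every $j\ne2$, the cross terms in the logit gap vanish by the choice of $w$. For small $c_1$, \eqref{eq:Wx} gives
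\[
\tx_l^\top W(\tx_2-\tx_j)\ge(x_l')^\top W(x_2-x_j)+\frac{\tau^2}{16}w^\top Ww\ge\frac{\lambda\tau^2}{128}.
\]
Thus $1-\pi_2\le Me^{-\lambda\tau^2/128}=o(\tau/R)$, so almost all attention falls on one noise token. All values are $O(R\|v\|)$ and $w\perp v$. Therefore
\begin{equation}\label{eq:hijack}
m(X,y)\le y\ip v{\xi_2}-\frac\tau3\|v\| .
\end{equation}

By \eqref{eq:noise}, $\|\frac1N\sum_ny_n\xi_{n,2}\|\lesssim\sqrt\zeta\lesssim R/\sqrt N=o(\tau)$. Averaging \eqref{eq:hijack} over the training set gives \eqref{eq:neg}. Moreover, $\|v_0\|^2=o(1/(NR^2))=o(\tau^3/R^5)$. By Lemma~\ref{lem:stuck}, $L_t\ge\log2$, and \eqref{eq:hijack} holds at time $t$ for every typical sample.

For a test sample, the right side of \eqref{eq:hijack} is positive with probability at most $e^{-\tau^2/(18\sigma_p^2)}$. This is at most $e^{-d_h/2}$, because $\tau^2/\sigma_p^2\ge d\tau^2/R^2\ge C_0d_h$. Hence $L_D^{\rob}(\theta_t)\ge1-2Me^{-d_h/2}$, which proves part~2.

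\subsection{Arbitrary classifiers}

The midpoint $(\mu_++\mu_-)/2$ is at distance $\|\mu\|/\sqrt2$ from both signals. Let $\tau\ge\|\mu\|/\sqrt2$ and condition on the noise tokens. The input whose first token is this midpoint can be reached from either label, and any classifier is wrong on it for at least one label. The label is uniform and independent of the noise, so the robust test error is at least $1/2$. \qed

\end{document}
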